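# A Separation Theorem for Anytime Control with Markovian Processor Availability and Free Model Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing stability results for sequence-based anytime control are sufficient conditions for particular algorithms. We determine when a given non-linear plant can be stabilized by any algorithm at all. We assume that processor availability is a function of a finite Markov chain, that inputs have bounded calculation costs, and that a measure $V$ of the state grows at most geometrically under zero input. Calculations may be suspended, and predictions with the exact plant model are not charged. We show that the optimal exponential rate of $\mathbf E\{V(x(k))\}$ is $\max_{\theta\in[0,\infty]}a(\theta)r(\theta)$. Here $a(\theta)$ is the best contraction factor of a control Lyapunov function when processor time has price $\theta$, and $r(\theta)$ is a spectral radius that depends only on the processor. For each $\varepsilon>0$, one finite-buffer algorithm comes within $\varepsilon$ of this rate for all processors with a given number of states and peak availability. No algorithm improves on the rate, even with advance knowledge of the availability. For globally Lipschitz plants, the same threshold governs exponential moment stability under independent process noise.

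## I. Introduction

A controller that shares its processor with other tasks cannot count on finishing its calculations in every sampling period. Anytime control algorithms adapt the calculation to the time that happens to be available. For linear plants, they may reduce the controller order [2], switch among controllers of different complexity [3], or calculate input components one at a time [4].

For non-linear plants, Quevedo and Gupta [5] proposed using spare processor time to calculate and buffer future inputs. Quevedo, Ma and Gupta [1] analyzed this algorithm under Markovian availability and obtained a stability condition that can be less conservative. Later work added event triggering [6], several control laws [7] and fading channels [8].

These works fix an algorithm, describe the plant by a few constants attached to one Lyapunov function, and derive a sufficient condition. The absence of necessary conditions is noted in [7, Remark 9]. When such a test fails, the designer cannot tell whether to look for a better Lyapunov function, a better algorithm or a faster processor.

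In this paper we give a necessary and sufficient condition for each individual plant. We assume an exact model, at most geometric growth under zero input, bounded input costs and a finite-state Markov processor. Calculations may be suspended, and model predictions are free. Under these assumptions, the plant can be stabilized in the sense of Definition 1 if and only if

$$a(\theta)\,r(\theta)<1\qquad\text{for every price }\theta\in[0,\infty].$$

The function $a$ is defined by a deterministic one-step Lyapunov inequality and does not involve the processor. The function $r$ does not involve the plant. The closed-loop and open-loop bounds assumed in [1] correspond to the prices $0$ and $\infty$. The exact condition also needs the prices in between, but it allows a different Lyapunov function at each price.

Sufficiency is proved with an algorithm that reads a price from its buffer level and uses no transition probabilities. Necessity holds even for algorithms that know all future availabilities. Thus, in this model, neither statistical nor advance knowledge of the processor improves the optimal rate.

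Several ingredients come from other areas.

- Parametrized capacities for moment stability appear in [9], and a spectral radius of the form $r(\theta)$ decides stabilizability of scalar linear plants over Markov channels [10]. The quantity $-\theta^{-1}\ln r(\theta)$ is the effective capacity of [11].
- Choosing quality from a buffer level is standard in video streaming [12], [13], and using queue lengths as prices is standard in network optimization [14]. The guarantees in [13], [14] concern time averages. Moment stability depends on rare availability patterns, so we prove a bound for every sample path.
- Constructing a control Lyapunov function as a value function is classical; see, e.g., [15], [16].

Related resource constraints are studied in [17], for energy harvesting sensors, and in [18], for the average communication rate of non-linear systems. We know of no earlier exact stabilizability condition for general non-linear plants under random processor availability.

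Section II states the problem and Section III presents the algorithm. Section IV defines $a$ and $r$, and Section V proves the main results. Section VI relates them to earlier conditions. Section VII treats process noise and stricter ways of charging processor time. Examples and conclusions follow in Sections VIII and IX.

*Notation.* Let $\mathbb N_0=\{0,1,\dots\}$ and $\mathbb N_i^j=\{i,\dots,j\}$. We use $|\cdot|$ for the Euclidean norm, $\operatorname{sr}(A)$ for the spectral radius of $A$, and $\mathbf 1$ for a vector of ones. We adopt the conventions $\infty\cdot0=0$ and $e^{-\infty}=0$.

## II. Control with a Random Computation Budget

The plant is

$$x(k+1)=f(x(k),u(k)),\qquad k\in\mathbb N_0,\tag{1}$$

with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^{n_u}$. The size of the state is measured by a fixed function $V:\mathbb R^n\to\mathbb R_{\ge0}$, such as $|x|^p$ or the Lyapunov function of [1]. Neither $f$ nor $V$ needs to be continuous.

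Calculating the input $u$ for the state $x$ takes $c(x,u)$ units of processor time. The value $\infty$ marks an input that is not available.

**Assumption 1.** There are an integer $\bar c\ge1$ and a constant $\alpha>0$ such that, for all $x$ and $u$,

$$c(x,u)\in\mathbb N_0^{\bar c}\cup\{\infty\},\qquad c(x,0)=0,\qquad V(f(x,0))\le\alpha V(x).$$

To describe the controllers of [1], one charges one unit for a given law $\kappa(x)$ and makes all other non-zero inputs unavailable. One may also allow several laws with different or state-dependent execution times. To leave the control law unrestricted, one may charge for every non-zero input, or for every non-zero input component.

In period $k$ the processor supplies $N(k)$ units.

**Assumption 2.** We have $N(k)=\nu_{g(k)}$, where $\nu_1,\dots,\nu_G\in\mathbb N_0^\Lambda$ and $g$ is a homogeneous Markov chain on $\mathbb N_1^G$ with transition matrix $Q$.

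This covers the Markov model of [1] and, after enlarging the processor state, the hidden Markov model of [5].

As in [1], buffer operations and input-output operations take no processor time. We also allow a calculation to be suspended and resumed, and we charge nothing beyond $c$. In particular, evaluations of the model $f$ and the choice among the available laws are free. This is an idealization relative to [1], where each model step is part of a charged iteration. Sections VII-B and VII-C examine it.

Write

$$s(k)\triangleq\sum_{l=0}^{k-1}c(x(l),u(l)),\qquad S(k)\triangleq\sum_{l=0}^{k-1}N(l).$$

A random input sequence is *admissible* if, almost surely,

$$s(k)\le S(k),\qquad\forall k\in\mathbb N_0.\tag{2}$$

Every algorithm that pays for its inputs before applying them satisfies (2), including the baseline and buffered algorithms of [1]. Condition (2) also permits randomization, unlimited memory, saving unused units, and dependence on future values of $N$.

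**Definition 1.** A rate $\gamma>0$ is *attainable* if there is $C<\infty$ such that, for every $x(0)$ and $g(0)$, some admissible input sequence gives

$$\sum_{k=0}^\infty\gamma^{-k}\,\mathbf E\{V(x(k))\}\le C\,V(x(0)).\tag{3}$$

The plant is *stabilizable* if $\gamma=1$ is attainable.

For $\gamma=1$, (3) is the estimate from which stochastic stability is deduced in [1, Sec. V].

## III. Buffer-priced Anytime Control Algorithm

The algorithm, denoted A$_{\mathrm P}$, calculates inputs in *blocks* of $T$ consecutive values. Its buffer holds up to $2D$ blocks in addition to the one being applied. The number $d$ of buffered blocks is the *level*. Given $\bar\theta>0$, the price at level $d$ is

$$\theta_d\triangleq\bar\theta\min\{1,\;2-d/D\},\qquad d\in\mathbb N_0^{2D}.\tag{4}$$

Each level $d<2D$ has a policy $\kappa_d$ whose inputs have finite cost. All levels $d<D$ use the same policy $\kappa_0$, whose inputs have zero cost. The parameters and policies are chosen in Section V. Fig. 1 describes the algorithm.

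> **Step 1.** At $k=0$, set $\chi\leftarrow x(0)$ and $d\leftarrow0$.
>
> **Step 2 (jobs).** Whenever $d<2D$ and no job is running, start a job. The job iterates the model $T$ times from $\chi$, using the policy of the level at which it starts. It receives all units supplied until the cost of its $T$ inputs is paid. Then append its block to the buffer, set $\chi$ to its final state, and set $d\leftarrow d+1$. Jobs of zero cost finish instantly and take precedence over Step 3. Units supplied when $d=2D$ are discarded.
>
> **Step 3 (releases).** At each time $k=mT$, before the $N(k)$ units are supplied:
>
> (a) if $d=0$, abandon the running job and redo it from $\chi$ with $\kappa_0$;
>
> (b) remove the oldest block, set $d\leftarrow d-1$, and apply this block at times $mT,\dots,mT+T-1$.

*Fig. 1. Anytime algorithm A$_{\mathrm P}$.*

The algorithm is causal and its inputs are admissible. It never recalculates a finished block. As the buffer fills, the price falls and surplus time can be spent on more expensive policies. In the noise-free plant (1) the predictions are exact, so only $x(0)$ is read. Periodic measurements are added in Section VII-A.

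**Example 3.1.** Let $T=1$, $D=2$ and $\kappa_0=0$. Suppose that $\kappa_2$ costs one unit, $\kappa_3$ costs three, and $N(0),\dots,N(3)=2,0,0,1$. Two zero inputs are buffered at once. In period $0$, two jobs with $\kappa_2$ finish and a job with $\kappa_3$ starts. This last job is unfinished at time $4$ and is abandoned. The first five inputs are $0,\,0,\,\kappa_2(x(2)),\,\kappa_2(x(3)),\,0$. With $N(3)=3$, the fifth would have been $\kappa_3(x(4))$. $\square$

## IV. Plant and Processor Characteristics

### A. Priced Lyapunov functions

Let $\theta\in[0,\infty]$. For finite $\theta$, an input is *$\theta$-feasible* if its cost is finite. It is *$\infty$-feasible* if its cost is zero.

**Definition 2.** A *certificate* at price $\theta$ with factor $\beta>0$ consists of a policy $\kappa$ with $\theta$-feasible inputs, a function $W$ and a constant $\mu\ge1$ such that, for all $x$,

$$V(x)\le W(x)\le\mu V(x),\qquad e^{\theta c(x,\kappa(x))}\,W\big(f(x,\kappa(x))\big)\le\beta W(x).\tag{5}$$

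We denote by $a(\theta)$ the infimum of the factors of all certificates at price $\theta$.

Iterating (5) shows that the trajectories generated by $\kappa$ satisfy

$$e^{\theta s(k)}V(x(k))\le\mu\beta^kV(x(0)).\tag{6}$$

The next lemma provides a converse.

**Lemma 4.1.** Let $\theta\in[0,\infty]$, $\beta>0$ and $\mu\ge1$. Suppose that every $x(0)$ admits an infinite sequence of $\theta$-feasible inputs with

$$\sum_{k=0}^\infty\beta^{-k}e^{\theta s(k)}V(x(k))\le\mu V(x(0)).\tag{7}$$

Then $a(\theta)<\beta$.

*Proof.* Let $W(x)$ be the infimum of the sum in (7) over all $\theta$-feasible sequences from $x$. Then $V\le W\le\mu V$.

For each $x$, choose a sequence whose sum is at most $W(x)+V(x)/2$. If $V(x)=0$, the sequence in (7) will do. Let $\kappa(x)$ be its first input. Splitting off the first term gives

$$V(x)+\beta^{-1}e^{\theta c(x,\kappa(x))}W\big(f(x,\kappa(x))\big)\le W(x)+V(x)/2.$$

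Since $V\ge W/\mu$, this is a certificate with factor $\beta(1-1/(2\mu))$. $\blacksquare$

A certificate at one price is also a certificate at every lower price, and $W=V$, $\kappa=0$ is a certificate at price $\infty$. Hence $a$ is non-decreasing and $a(\infty)\le\alpha$. For finite $\theta<\theta'$ we also have $a(\theta')\le e^{(\theta'-\theta)\bar c}a(\theta)$. Thus $a$ is continuous on $[0,\infty)$, although it may jump upwards at $\infty$.

### B. The tilted transition matrix

Define

$$Q_\theta\triangleq\operatorname{diag}\big(e^{-\theta\nu_1},\dots,e^{-\theta\nu_G}\big)\,Q,\qquad r(\theta)\triangleq\operatorname{sr}(Q_\theta).$$

Writing $\mathbf E_i$ for expectation given $g(0)=i$, we have

$$\mathbf E_i\{e^{-\theta S(k)}\}=(Q_\theta^k\mathbf 1)_i.\tag{8}$$

For i.i.d. availability, $r(\theta)=\mathbf E\{e^{-\theta N(k)}\}$. In the model of [1], $r(\infty)=q_{00}\triangleq\mathbf{Pr}\{N(k+1)=0\mid N(k)=0\}$.

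**Lemma 4.2.** Suppose that Assumption 2 holds.

1. The function $r$ is continuous and non-increasing on $[0,\infty]$, with $r(0)=1$. Moreover, $\ln r$ is convex on $[0,\infty)$.
2. For each $\theta$ there is a state $i$ with $\mathbf E_i\{e^{-\theta S(k)}\}\ge r(\theta)^k$ for all $k$.
3. For each $\eta\in(0,1)$ there are finite $C_1$ and $\bar\theta>0$, depending only on $G$ and $\eta$, such that $r(\bar\theta)\le r(\infty)+\eta$ and

$$\mathbf E_i\{e^{-\theta S(k)}\}\le C_1(r(\theta)+\eta)^k,\qquad\forall i,k,\theta.$$

*Proof.* See Appendix A. $\blacksquare$

The product $ar$ is upper semicontinuous on the compact interval $[0,\infty]$. We may therefore define

$$\boxed{\;\Omega^\star\triangleq\max_{\theta\in[0,\infty]}a(\theta)\,r(\theta)\;}\tag{9}$$

and note that $\Omega^\star\le\alpha$.

## V. Stability Analysis

### A. Stability with Algorithm A$_{\mathrm P}$

Fix real numbers $\phi_0=\dots=\phi_{D-1}\ge\phi_D\ge\dots\ge\phi_{2D-1}$. Number the finished blocks $m=0,1,\dots$, so that block $m$ is released at time $mT$. If block $m$ was calculated with $\kappa_d$ and has cost $s$, set

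$$\ell_m\triangleq T\phi_d-\theta_d s.$$

Let $d_m$ be the level immediately after the release at time $mT$, and let $b_m\triangleq S(mT+T)-S(mT)$. The following lemma compares the time spent on the blocks with the time supplied by the processor. It involves no probability.

**Lemma 5.1.** Let Assumption 1 hold and put $\delta\triangleq(\Lambda+\bar c)\bar\theta/D$. There is a constant $K_0$ such that, for every $x(0)$, every sequence $N$ with values in $\mathbb N_0^\Lambda$ and every $M\in\mathbb N_0$,

$$\sum_{m=0}^{M-1}\ell_m\le K_0+\sum_{m=0}^{M-1}\big(T\phi_{d_m}+T\delta-\theta_{d_m}b_m\big).\tag{10}$$

*Proof.* Let $M\ge1$ and consider all events up to the end of period $MT-1$. There have been $M$ releases, and the number $M'$ of finished blocks lies between $M$ and $M+2D$. Assign to each unit the price of the level at which it is supplied, and let $P$ be the total price of all units. We count an abandoned job and its replacement as one job.

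*Individual jobs.* Suppose that the job for block $m$ starts at level $d'$ and that the level is $d$ just before its block is appended. The job then spans $\tau_m=d'-d$ releases. Let $P_m$ be the total price of the units it receives. We claim that

$$\ell_m+P_m\le T\phi_d+\tau_mT\bar c\,\bar\theta/D.\tag{11}$$

If the job is not abandoned, it receives $s\le T\bar c$ units, each of price at most $\theta_{d'}+\tau_m\bar\theta/D$. Since $\ell_m=T\phi_{d'}-\theta_{d'}s$ and $\phi_{d'}\le\phi_d$, (11) follows.

If it is abandoned, then $d=0$, $\ell_m=T\phi_0$ and $P_m\le T\bar c\,\bar\theta$. Jobs started below level $D$ finish instantly, so $\tau_m=d'\ge D$, and (11) holds again.

Jobs do not overlap, so $\sum_m\tau_m\le M$. Every other unit is either discarded at price $\theta_{2D}=0$ or given to the one unfinished job. Hence

$$P\le\sum_{m<M'}P_m+T\bar c\,\bar\theta.\tag{12}$$

*Level crossings.* For each $d$, the number of appends from $d$ to $d+1$ exceeds the number of releases from $d+1$ to $d$ by zero or one. With $\bar\phi=\max_d|\phi_d|$, the sum of the terms $T\phi_d$ in (11) is therefore at most

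$$T\sum_{m<M}\phi_{d_m}+2DT\bar\phi.\tag{13}$$

*Supplied units.* Let $j_m$ be the number of appends after the release at $mT$ and up to the end of period $mT+T-1$. Each of the $b_m\le\Lambda T$ units supplied in these periods has price at least $\theta_{d_m}-j_m\bar\theta/D$. Since $\sum_mj_m\le M+2D$,

$$P\ge\sum_{m<M}\theta_{d_m}b_m-\Lambda T\bar\theta\,(M/D+2).\tag{14}$$

Sum (11) over $m<M'$ and use (12)–(14). Finally, remove the at most $2D$ terms $\ell_m$ with $m\ge M$, each of absolute value at most $T(\bar\phi+\bar c\,\bar\theta)$. This gives (10). $\blacksquare$

**Theorem 5.2.** Let Assumption 1 hold, and fix $\Lambda$, $G$ and $\varepsilon>0$. With processor time charged as in Section II, one can choose the parameters and policies of A$_{\mathrm P}$ and a constant $C$ so that the following holds. For every processor satisfying Assumption 2, and all $x(0)$, $g(0)$ and $k$,

$$V(x(k))\le Y_kV(x(0)),\qquad\mathbf E\{Y_k\}\le C(\Omega^\star+\varepsilon)^k,\tag{15}$$

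where $Y_k$ is a function of $N(0),\dots,N(k-1)$ only.

*Proof.* Let $\eta\in(0,1)$. Take $C_1$ and $\bar\theta$ from Lemma 4.2, and choose $D\ge2$ so that $\delta\le\eta$. Set

$$a_d\triangleq\begin{cases}a(\infty),&d<D,\\ a(\theta_d),&D\le d<2D,\end{cases}\qquad\qquad\phi_d\triangleq\ln(a_d+2\eta).$$

These numbers are ordered as Lemma 5.1 requires.

For $d\ge D$, let $\kappa_d$ come from a certificate at price $\theta_d$ with factor $a_d+\eta$. Let $\kappa_0$ come from a certificate at price $\infty$ with factor $a_0+\eta$. These finitely many certificates have a common constant $\mu$. Choose $T$ so large that

$$2DC_1\le e^{\eta T}\qquad\text{and}\qquad\mu(a_d+\eta)^T\le(a_d+2\eta)^T\quad\text{for all }d.$$

None of these choices depends on $Q$ or on $\nu_1,\dots,\nu_G$.

By (6), block $m$ multiplies $V$ by at most $e^{\ell_m}$, and an initial part of a block multiplies it by at most $\mu(\alpha+1)^T$. Lemma 5.1 now gives the first part of (15), with

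$$Y_k=\mu(\alpha+1)^Te^{K_0}\prod_{m<\lfloor k/T\rfloor}\Psi(b_m),\qquad\Psi(b)\triangleq\sum_{d=0}^{2D-1}e^{T(\phi_d+\delta)-\theta_db}.$$

The Markov property and Lemma 4.2 yield

$$\mathbf E\{\Psi(b_m)\mid g(0),\dots,g(mT)\}\le\omega^T,\qquad\omega\triangleq e^{\eta+\delta}\max_d\,(a_d+2\eta)(r(\theta_d)+\eta).\tag{16}$$

For $d<D$ we have $r(\theta_d)\le r(\infty)+\eta$. Since $a_d\le\alpha$ and $r\le1$, it follows that

$$\omega\le e^{2\eta}\big(\Omega^\star+2\eta(\alpha+1+2\eta)\big).$$

As $\Omega^\star\le\alpha$, this is at most $\Omega^\star+\varepsilon$ for some $\eta$ depending only on $\alpha$ and $\varepsilon$. Successive conditioning in (16) proves the second part of (15), with $C=\mu(\alpha+1)^Te^{K_0}\min\{1,\varepsilon\}^{-T}$. $\blacksquare$

### B. Stability with arbitrary algorithms

We now show that no algorithm has a better rate. The idea is to observe a given algorithm under a probability measure that makes processor time scarce. Suitable trajectories under that measure supply a certificate.

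**Theorem 5.3 (Separation).** Suppose that Assumptions 1 and 2 hold. A rate $\gamma>0$ is attainable if and only if $\gamma>\Omega^\star$. In particular, with processor time charged as in Section II, the following are equivalent.

1. The plant is stabilizable.
2. $\Omega^\star<1$.
3. For every $\theta\in[0,\infty]$ there is a certificate at price $\theta$ whose factor satisfies $\beta\,r(\theta)<1$.
4. For suitable parameters and policies, A$_{\mathrm P}$ gives $\mathbf E\{V(x(k))\}\le C\gamma^kV(x(0))$ for some $C<\infty$ and $\gamma<1$, and all $x(0)$, $g(0)$ and $k$.

*Proof.* Theorem 5.2 shows that every $\gamma>\Omega^\star$ is attainable.

Conversely, suppose that (3) holds with $C\ge1$. Since the maximum in (9) is attained, it suffices to show that $a(\theta)r(\theta)<\gamma$ for each $\theta$. We may assume $r\triangleq r(\theta)>0$. Start the chain in the state given by part 2 of Lemma 4.2, and fix an integer $K\ge8C$.

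Given $x(0)=x$, take an admissible input sequence satisfying (3). There is $t\in\mathbb N_1^K$ with

$$\gamma^{-t}\,\mathbf E\{V(x(t))\}\le V(x)/8.$$

Let $\tilde{\mathbf E}$ denote expectation under the probability measure with density $e^{-\theta S(t)}/\mathbf E\{e^{-\theta S(t)}\}$. By (2), the first $t$ inputs are almost surely $\theta$-feasible under this measure. This includes $\theta=\infty$, where we are conditioning on $S(t)=0$. Put

$$y(k)\triangleq(r/\gamma)^ke^{\theta s(k)}V(x(k)).$$

For $k\le t$ we have $s(k)\le S(t)$, and the denominator of the density is at least $r^t$. Therefore

$$\tilde{\mathbf E}\{y(k)\}\le r^{k-t}\gamma^{-k}\,\mathbf E\{V(x(k))\}.$$

As $r\le1$, this gives

$$\tilde{\mathbf E}\{y(t)\}\le V(x)/8,\qquad\tilde{\mathbf E}\Big\{\sum_{k<t}y(k)\Big\}\le r^{-K}CV(x).$$

By Markov's inequality, each of these two random variables exceeds four times its bound with probability at most $1/4$. Hence there is a deterministic sequence of $t\ge1$ $\theta$-feasible inputs for which

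$$y(t)\le V(x)/2,\qquad\sum_{k<t}y(k)\le4r^{-K}CV(x).\tag{17}$$

Such a sequence exists for every $x$. Apply (17) again from its final state, and continue indefinitely. Along the concatenated sequence, the value of $y$ at the start of piece $j=0,1,\dots$ is at most $2^{-j}V(x)$. The sum of $y$ over that piece is at most $4r^{-K}C$ times this value. Thus

$$\sum_{k=0}^\infty y(k)\le8r^{-K}CV(x).$$

Lemma 4.1 with $\beta=\gamma/r$ gives $a(\theta)r<\gamma$, as required.

This proves the first assertion and the equivalence of statements 1 and 2. Statements 2 and 3 are equivalent by (9). Statement 2 implies statement 4 by Theorem 5.2, and statement 4 implies statement 1. $\blacksquare$

In the irreducible model of [1], necessity holds even if (3) is required only for $N(0)=0$. For that initial state, Appendix A gives $\mathbf E\{e^{-\theta S(t)}\}\ge h_0r^t$ with some $h_0>0$. The proof then applies with $C/h_0$ in place of $C$.

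### C. The role of the mean availability

If any moment of the state is acceptable, only the mean availability matters. Suppose that $|f(x,0)|\le L|x|$ for some $L\ge1$. Call $(T,s)$ a *halving pair* if there is $\mu$ such that every $x(0)$ admits $T$ inputs of total cost at most $s$ with

$$|x(T)|\le|x(0)|/2,\qquad|x(k)|\le\mu|x(0)|\quad(k\le T).$$

Let $R^\star$ be the infimum of $s/T$ over all halving pairs.

**Corollary 5.4.** Let Assumptions 1 and 2 hold with $V(x)=|x|$. Suppose that $Q$ is irreducible and that the stationary mean $\bar N$ of $N$ is positive. Then the plant is stabilizable with respect to $|x|^p$ for some $p>0$ if and only if $\bar N>R^\star$.

*Proof.* See Appendix B. $\blacksquare$

## VI. Relationship to Previous Stability Results

The earlier analyses assume laws $\kappa^{(1)},\dots,\kappa^{(J)}$ with costs $c_j\ge1$ and a common Lyapunov function:

$$V\big(f(x,\kappa^{(j)}(x))\big)\le\rho_jV(x),\qquad\forall x.\tag{18}$$

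Take $\rho_j>0$, and include the zero input as law $0$, with $c_0=0$ and $\rho_0=\alpha$. Choosing $W=V$ in (5) gives

$$a(\theta)\le\min_{0\le j\le J}\rho_je^{\theta c_j}.\tag{19}$$

Suppose that these are the only available inputs, that $V\not\equiv0$, and that (18) holds with equality for $j=0,\dots,J$. Then every step multiplies $e^{\theta s(k)}V(x(k))$ by at least the minimum in (19). By (6), equality holds in (19).

The logarithm of this minimum is piecewise affine and eventually constant, while $\ln r$ is convex and non-increasing. The resulting bound on $\Omega^\star$ therefore only needs to be evaluated at $\theta=0$ and at the at most $J$ prices where the minimizing law changes. For one law with $\rho<\alpha$ and cost $c_1$,

$$\Omega^\star\le\max\Big\{\rho,\ \alpha\,r\big(c_1^{-1}\ln(\alpha/\rho)\big)\Big\}.\tag{20}$$

By the remark following Theorem 5.3, the condition $\Omega<1$ of [1] implies $\Omega^\star<1$. Section VIII illustrates two separate gains. First, (20) can certify stabilizability when $\Omega\ge1$. Second, $\Omega^\star$ can lie well below (20), because the constants in (18) lose information about the plant.

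The processor description, by contrast, cannot be reduced to anything less than the whole function $r$.

**Corollary 6.1.** Consider two processors satisfying Assumption 2, with functions $r_1$ and $r_2$. Then $r_1\le r_2$ on $[0,\infty]$ if and only if every triple $(f,V,c)$ satisfying Assumption 1 that is stabilizable with the second processor is also stabilizable with the first.

*Proof.* If $r_1\le r_2$, apply Theorem 5.3. Otherwise, by continuity, there are a finite $\theta>0$ and $\alpha>1$ with $r_2(\theta)<1/\alpha<r_1(\theta)$. Choose an integer $c_1$ with $\rho\triangleq\alpha e^{-\theta c_1}<1$. Take $f(x,u)=\alpha x+u$, $V(x)=|x|$ and the single law $(\rho-\alpha)x$ of cost $c_1$. Equality holds in (20), so only the second processor can stabilize this plant. $\blacksquare$

Theorem 5.3 does not make $a$ easy to compute in general. For a switched linear plant with modes $A_j$ of cost $c_j$ and $V(x)=|x|$, (6) and Lemma 4.1 identify $a(\theta)$, for finite $\theta$, with the pointwise stabilization radius of $\{e^{\theta c_j}A_j\}$. Convergent upper bounds for that radius, as well as hardness results, are given in [16].

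## VII. Robustness to Process Noise and to the Cost Model

### A. Process noise

Let the true plant be $x(k+1)=F(x(k),u(k),w(k))$, while the algorithm continues to use the model $f$. Costs are incurred at the predicted states.

**Assumption 3.** We have $V(x)=|x|^p$ with $p>0$. The process $w$ is independent of $g$, and there is $L$ such that

$$|F(x,u,w)-f(z,u)|\le L(|x-z|+|w|),\qquad\forall x,z,u,w.$$

Unlike in [1, Sec. VII], the noise need not be white and the policies need not be continuous. We restart A$_{\mathrm P}$ every $H$ periods from the measured state, discarding all buffered inputs and the running job.

**Theorem 7.1.** Suppose that Assumptions 1–3 hold, with processor time charged as in Section II. Let $\varepsilon>0$ and $\gamma=\Omega^\star+\varepsilon$. The restarted algorithm and a constant $C'$ can be chosen independently of $Q$, $\nu_1,\dots,\nu_G$ and the law of $w$, so that

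$$\mathbf E\{|x(k)|^p\}\le C'\gamma^k|x(0)|^p+C'\sum_{l=0}^{k-1}\gamma^{k-l}\,\mathbf E\{|w(l)|^p\}.\tag{21}$$

If the policies are not measurable, (21) holds for a random variable that dominates $|x(k)|^p$.

*Proof.* Use Theorem 5.2 with $\varepsilon/2$. Between the restarts at $jH$ and $(j+1)H$, the inputs are those that A$_{\mathrm P}$ would apply to the noise-free plant started at $z(0)=x(jH)$. Assumption 3 gives

$$|x(jH+t)-z(t)|\le\sum_{l<t}L^{t-l}|w(jH+l)|.$$

Consequently, for $1\le t\le H$ and a constant $C_H$,

$$|x(jH+t)|^p\le2^pY_t^{(j)}|x(jH)|^p+C_H\sum_{l<t}|w(jH+l)|^p,$$

where $Y_t^{(j)}$ is $Y_t$ evaluated on the availabilities from time $jH$ onwards.

Define $X(k)$ by the same recursion with equality, starting from $X(0)=|x(0)|^p$. Then $X(k)$ is a random variable dominating $|x(k)|^p$. Conditioning on $w$ and $g(0),\dots,g(jH)$ yields

$$\mathbf E\{X(jH+t)\}\le2^pC(\gamma-\varepsilon/2)^t\,\mathbf E\{X(jH)\}+C_H\sum_{l<t}\mathbf E\{|w(jH+l)|^p\}.$$

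Choose $H$ so that $2^pC(\gamma-\varepsilon/2)^H\le\gamma^H$, and iterate. Since $\varepsilon\le\gamma\le\alpha+\varepsilon$, both $H$ and the resulting $C'$ can be chosen uniformly over the processors. $\blacksquare$

If $\Omega^\star<1$, a uniformly bounded $p$-th noise moment thus gives a uniformly bounded $p$-th state moment. Conversely, setting $w=0$ in (21) and using Theorem 5.3 shows that no algorithm guarantees a bound of this form with $\gamma<1$ unless $\Omega^\star<1$.

### B. Charging for decisions

The function $c$ does not charge for deciding which law to use. Separation persists when such decisions are charged, although the plant characteristic then has no one-step description like (5).

Fix a register machine. Each instruction either overwrites registers by a function of other registers or is a test with finitely many outcomes, and has a cost in $\mathbb N_0$. Copying, clearing and the model step are available at zero cost. The instruction set and its costs are otherwise arbitrary. A *program* is a computation tree: it selects each instruction from the outcomes of earlier tests and of free discrete random draws.

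- A *controller* is a program that outputs $u(0),u(1),\dots$, each after finitely many instructions. It may read $x(k)$ once it has output all earlier inputs, and may test any past or future $g(l)$ for free. When it outputs $u(k-1)$, it must have spent at most $S(k)$ units.
- A *$(T,s,\beta)$-planner*, with $s\le\Lambda T$ and $\beta>0$, reads only $x(0)$ and outputs $T$ inputs at cost at most $s$. For all $x(0)$, it must give $\mathbf E\{V(x(T))\}\le\beta V(x(0))$, and $\mathbf E\{V(x(k))\}\le\mu V(x(0))$ for $k\le T$ and a constant $\mu$.

Let $\hat a(\theta)$ be the infimum of $(\beta e^{\theta s})^{1/T}$ over all planners, restricted to $s=0$ when $\theta=\infty$.

**Theorem 7.2.** Suppose that $V(f(x,0))\le\alpha V(x)$ and that Assumption 2 holds. On any machine as above, the infimum of the rates $\gamma>0$ for which some controller and some $C$ give

$$\mathbf E\{V(x(k))\}\le C\gamma^kV(x(0)),\qquad\forall x(0),g(0),k,$$

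equals $\sup_{\theta\in[0,\infty]}\hat a(\theta)r(\theta)$. It is approached by A$_{\mathrm P}$ with planners as jobs.

*Proof.* See Appendix C. $\blacksquare$

### C. Charging for predictions

Additional charges can only shrink the set of admissible inputs, so the lower bound $\Omega^\star$ remains valid when model steps are charged. In that case we do not obtain an exact formula, but we can bound the loss.

**Corollary 7.3.** Let Assumptions 1 and 2 hold for the noise-free plant. Suppose that zero is the only input with $c(x,u)=0$, and that each model step costs a further $c_f\in\mathbb N_0$ units. For all finite $\bar\theta>0$ and $\varepsilon>0$, a causal finite-buffer algorithm gives $\mathbf E\{V(x(k))\}\le C\gamma^kV(x(0))$ with

$$\gamma=e^{2\bar\theta c_f}\max\{\Omega^\star,\ a(\infty)r(\bar\theta)\}+\varepsilon.$$

*Proof.* Every job now needs $c_fT$ further units. Modify Step 3(a) so that it appends a zero block without predicting along it, and reads $x(k)$. The next job starts at level $1<D$ and first predicts through that block from the measurement.

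Each job then receives at most $2c_fT$ units beyond the cost of its inputs. A job started below level $D$ may now be abandoned, but it receives only these extra units and has $\ell_m=T\phi_0$. Thus (11) holds with $2\bar\theta c_fT$ added on the right. Lemma 5.1 and (16) hold with $\delta+2\bar\theta c_f$ in place of $\delta$. Keep $\bar\theta$ fixed in the proof of Theorem 5.2 and take $\eta$ sufficiently small. $\blacksquare$

If $a(\bar\theta)=a(\infty)$, the optimal rate lies between $\Omega^\star$ and $e^{2\bar\theta c_f}\Omega^\star$. For one law with $\rho<\alpha$ and equality in (19), this factor is $(\alpha/\rho)^{2c_f/c_1}$. It is close to one when the control law is much more expensive than the model.

## VIII. Case Studies

*One law.* Take the six-state chain of [1, Sec. VIII], with $\rho=0.9$ and $c_1=1$. The condition $\Omega<1$ holds up to $\alpha\approx2.28$, whereas (20) certifies stabilizability up to $\alpha\approx2.94$. For $f(x,u)=\alpha x+u$ and $V(x)=|x|$, with the single law $(\rho-\alpha)x$, the second threshold is exact.

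*Two laws.* Let $f(x,u)=8x+u$ and $V(x)=|x|$. The coarse law $-6x$ costs one unit, the fine law $-7.5x$ costs three, and no other non-zero inputs are available. Let $N(k)$ be i.i.d., equal to $1$ with probability $q$ and to $4$ otherwise. Then

$$a(\theta)=\min\{8,\ 2e^\theta,\ \tfrac12e^{3\theta}\},\qquad r(\theta)=qe^{-\theta}+(1-q)e^{-4\theta}.$$

Evaluating the product at $\theta=0$, $\ln2$ and $\ln4$ gives

$$\Omega^\star=\max\Big\{\tfrac12,\ \ 2q+\tfrac{1-q}{4},\ \ 2q+\tfrac{1-q}{32}\Big\}.$$

The plant is stabilizable exactly when $q<3/7\approx0.429$. With the fine law alone the threshold is about $0.269$, and the coarse law alone never stabilizes. The decisive price is $\ln2$; the conditions at $\theta=0$ and $\theta=\infty$ hold for every $q$.

*Loops sharing a processor.* Let $x_i(k+1)=\alpha_ix_i(k)+u_i(k)$ for $i=1,\dots,n$. Allow all inputs with $|u_i|\le(\alpha_i-\rho_i)|x_i|$, where $0<\rho_i<\alpha_i$, and charge one unit per non-zero component. For $V(x)=\max_i|x_i|$,

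$$\ln a(\theta)=\min_{y\in[0,1]^n}\Big\{\max_i\big(\ln\alpha_i-y_i\ln(\alpha_i/\rho_i)\big)+\theta\sum_iy_i\Big\}.$$

For the lower bound, start at $x(0)=\mathbf 1$, let $y_i$ be the fraction of the first $k$ steps in which $u_i\ne0$, and use (6). For the upper bound, apply the strongest input to loop $i$ exactly $\lfloor ky_i\rfloor$ times in the first $k$ steps, for every $k$, and use Lemma 4.1. The function $\ln a$ is piecewise affine, so finitely many spectral radii decide whether the loops can share the processor.

*Unconstrained linear plants.* Let $f(x,u)=Ax+Bu$ and $V(x)=|x|^p$, and let every non-zero input cost between $1$ and $\bar c$ units. Let $\lambda_u$ be the largest modulus of an uncontrollable eigenvalue, or zero if there is none.

At most $n$ inputs, linear in $x(0)$, remove all modes of modulus above $\lambda_u$. No input affects an uncontrollable mode. By Lemma 4.1 and (6), $a(\theta)=\lambda_u^p$ for finite $\theta$, while $a(\infty)=\operatorname{sr}(A)^p$. For the processor model of [1],

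$$\Omega^\star=\max\{\lambda_u^p,\ \operatorname{sr}(A)^pq_{00}\}.$$

This has the form of the familiar condition for control over erasure channels; cf. [19]. It does not depend on $\bar c$. By contrast, for an unstable plant and fixed $\rho>0$, the bound (20) exceeds one once the law is expensive enough.

## IX. Conclusions

For plants satisfying Assumption 1, with a finite Markov processor and free model predictions, we found the exact limit of anytime stabilization. The plant enters through a family of priced Lyapunov inequalities and the processor through a family of spectral radii. A finite-buffer algorithm approaches the limit without knowing the transition probabilities. For globally Lipschitz plants, it does so under independent process noise as well.

The results concern exponential rates. The buffer and the constants that we construct can be very large for small $\varepsilon$, and we have not optimized them. When predictions are charged, we give only upper and lower bounds, and the exact limit remains open.

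## Appendix A: Proof of Lemma 4.2

*Part 1.* The entries of $Q_\theta$ are non-negative, continuous and non-increasing in $\theta$. Hence $r$ is continuous and non-increasing, and $r(0)=\operatorname{sr}(Q)=1$. By (8) and Gelfand's formula,

$$\ln r(\theta)=\lim_{k\to\infty}\frac1k\max_i\ln\mathbf E_i\{e^{-\theta S(k)}\}$$

for finite $\theta$. This is a limit of convex functions.

*Part 2.* By the Perron–Frobenius theorem, there is $h\ge0$ with $Q_\theta h=r(\theta)h$ and $\max_ih_i=1$. Thus $(Q_\theta^k\mathbf 1)_i\ge h_ir(\theta)^k$ for every $i$, and we choose $i$ with $h_i=1$.

In the model of [1], the entry $h_0$ belonging to $N=0$ is positive whenever $r(\theta)>0$. For finite $\theta$ this follows from irreducibility. For $\theta=\infty$ it follows because all other rows of $Q_\infty$ vanish.

*Part 3.* The spectral radius is uniformly continuous on $[0,1]^{G\times G}$, and the entries of $Q_\theta-Q_\infty$ lie in $[0,e^{-\theta}]$. This gives $\bar\theta$.

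Next, write a unitary Schur form of $Q_\theta$ as $\Delta+R$, with $\Delta$ diagonal and $R$ strictly upper triangular. Then $\|\Delta\|_2=r(\theta)$ and $\|R\|_F\le G$. Let $Z=\operatorname{diag}(1,\zeta,\dots,\zeta^{G-1})$ with $\zeta=\eta/G$. We have

$$\|Z^{-1}(\Delta+R)Z\|_2\le r(\theta)+\eta,$$

so that $\|Q_\theta^k\|_2\le\zeta^{1-G}(r(\theta)+\eta)^k$. By (8), we may take $C_1=\sqrt G\,\zeta^{1-G}$. $\blacksquare$

## Appendix B: Proof of Corollary 5.4

Suppose that $\bar N>R^\star$, and take a halving pair with $s/T<\bar N$. Repeating its input sequences and applying Lemma 4.1 with $V(x)=|x|^p$ gives $a(\theta)\le2^{-p/T}e^{\theta s/T}$ for finite $\theta$. We also have $a(\theta)\le L^p$ for all $\theta$.

The eigenvalue $1$ of $Q$ is simple, so first-order eigenvalue perturbation gives $r'(0)=-\bar N$. Hence there is $\theta_1>0$ with $e^{\theta s/T}r(\theta)\le1$ on $[0,\theta_1]$ and $r(\theta_1)<1$. It follows that

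$$\Omega^\star\le\max\{2^{-p/T},\ L^pr(\theta_1)\},$$

which is below one for small $p>0$.

Conversely, suppose that the plant is stabilizable with respect to $|x|^p$. By Theorem 5.3, (3) holds for some $\gamma<1$. By Markov's inequality, with probability at least $1/2$,

$$|x(k)|^p\le2C\gamma^k|x(0)|^p,\qquad\forall k.$$

Choose $\zeta>0$ with $\gamma L^{p\zeta}<1$, and $\eta\in(0,\zeta\bar N)$. By the ergodic theorem, $S(t)\le(\bar N+\eta)t$ with probability at least $3/4$ for all large $t$. Thus every $x(0)$ admits $t$ inputs that satisfy the displayed bound and cost at most $(\bar N+\eta)t$.

Follow these inputs by $\lceil\zeta t\rceil$ zero inputs. For large $t$, chosen independently of $x(0)$, this gives a halving pair. Therefore

$$R^\star\le\frac{\bar N+\eta}{1+\zeta}<\bar N.\qquad\blacksquare$$

## Appendix C: Proof of Theorem 7.2

Suppose that a controller has rate $\gamma$. Fix $\theta$, take the initial state from part 2 of Lemma 4.2, and let $\pi_s=\mathbf{Pr}\{S(T)=s\}$.

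If $\pi_s>0$, construct a planner that simulates the controller for $T$ steps. It answers requests for plant states by model steps. It answers tests of $g$ by drawing successively from the law of $g$ conditioned on $S(T)=s$. Its cost is at most $s$, and it gives

$$\mathbf E\{V(x(k))\}\le C\gamma^kV(x(0))/\pi_s,\qquad k\le T.$$

It is therefore a $(T,s,C\gamma^T/\pi_s)$-planner, so that

$$\hat a(\theta)^Te^{-\theta s}\pi_s\le C\gamma^T,\qquad\forall s\in\mathbb N_0^{\Lambda T}.$$

Summing over $s$ gives $(\hat a(\theta)r(\theta))^T\le(\Lambda T+1)C\gamma^T$. Letting $T\to\infty$ shows that $\hat a(\theta)r(\theta)\le\gamma$.

For the other direction, note that $\hat a$ is non-decreasing and $\hat a(\infty)\le\alpha$. Follow the proof of Theorem 5.2 with $\hat a$ in place of $a$ and $\Lambda$ in place of $\bar c$. For each level $d$, choose a planner with $\beta e^{\theta_ds}\le e^{T\phi_d}$, using one with $s=0$ for all $d<D$.

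Running a planner $j$ times in succession, with model steps and fresh random draws, gives a $(jT,js,\beta^j)$-planner. We may therefore assume that all the chosen planners have the same, arbitrarily large, horizon $T$.

Let each job wait until it has received exactly its $s$ units. The levels and the numbers $\ell_m$ then depend only on $N$, and Lemma 5.1 applies unchanged. Different blocks use independent draws, so

$$\mathbf E\{V(x(MT))\mid g\}\le\exp\Big(\sum_{m<M}\ell_m\Big)V(x(0)).$$

Intermediate times are covered by the planners' constants $\mu$. The rest of the proof of Theorem 5.2 gives the rate $\sup_\theta\hat a(\theta)r(\theta)+\varepsilon$. $\blacksquare$
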